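# ON THE ATTAINABLE ACCURACY OF TAIL INDEX ESTIMATORS WHEN THE BIAS VARIES SLOWLY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pan (1998) computed the minimal asymptotic mean squared error $m_F(n)$ of Hill's estimator, and that of a modified Pickands' estimator, under a second order condition whose index $\alpha$ may be zero. It is shown here that for $\alpha=0$ no estimator has mean squared error $O(m_F(n))$ at every fixed distribution. For $\alpha=0$ and a nonincreasing rate function $b$, the loss is determined exactly. Squared error of order $m_F(N_n)$ is attainable at every such distribution in mean if and only if $N_n=O(n/\log n)$. It is attainable in probability, or almost surely, if and only if $N_n=O(n/\log\log n)$. On the subclass where $-tb'(t)/b(t)\le\theta/\log\log t$ for large $t$, the least possible worst-case upper limit of the ratio of the mean squared error to $m_F(n)$ is $e^{2\theta}$. Each bound is attained by a modified Pickands' estimator with a data-driven sample fraction.

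**Keywords** Tail index, Slow variation, Adaptive estimation, Lower bound, Mean squared error, Strong convergence

**2020 MR Subject Classification** 62G32, 62G20

## §1. Introduction

Let $X_1,X_2,\dots$ be independent observations from a distribution function $F$ with $1-F\in RV_{-1/\gamma}$, $\gamma>0$, and let $X_{1,n}\le\dots\le X_{n,n}$ be the first $n$ of them in increasing order. Two estimators of the tail index $\gamma$ are Hill's estimator [12] and the modified Pickands' estimator of Cheng and Pan (see [15]):
$$\widehat H_n=\frac1k\sum_{i=1}^k\log\frac{X_{n-i+1,n}}{X_{n-k,n}},\qquad \widehat P_{n,d}=\frac1{\log d}\log\frac{X_{n-k_1+1,n}}{X_{n-k_2+1,n}},\quad \frac{k_2}{k_1}\to d>1 .$$

Pan [15] studied both under a second order condition with a rate function $b\in RV_{-\alpha}$. His theorems include the boundary case $\alpha=0$ (often written $\rho=0$), which is our only subject. With $U=(1/(1-F))^{\leftarrow}$, the condition then reads
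$$\lim_{t\to\infty}\frac1{b(t)}\Big\{\frac{U(tx)}{U(t)}-x^\gamma\Big\}=Cx^\gamma\log x,\qquad x>0, \tag{1.1}$$
where $C\neq0$ and $b$ is a positive slowly varying function on $[1,\infty)$ tending to $0$.

His formula for the mean squared error of $\widehat H_n$ becomes $\gamma^2/k+C^2b^2(n/k)$. For $\widehat P_{n,d}$ one puts $k=k_2$ and multiplies the first term by $(d-1)/(\log d)^2$. Both minima are asymptotic to $m_F(n)$, where
$$m_F(N)=\inf_{t\ge1}\Big\{\frac{\gamma^2t}{N}+C^2b^2(t)\Big\}. \tag{1.2}$$
The minimizing $k$ depends on $b$. We ask whether an estimator that does not know $b$ can reach $m_F(n)$, or improve on it. As in [15], $F$ is fixed while $n\to\infty$, and the constants in $O(\cdot)$ may depend on $F$.

The data-driven rules of [7, 9, 11] match the optimal $k$ in this fixed-$F$ sense, but they are justified for $\alpha>0$ or under further restrictions on $b$. Minimax lower bounds with a known bound on the remainder were given by Hall and Welsh [10] and, for non-algebraic rates, by Drees [8].

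The closest earlier results are due to Carpentier and Kim [5] and Boucheron and Thomas [2]. They showed that adaptation to an unknown power bound on the remainder costs a factor $\log\log n$ in sample size, for minimax error in probability. Their unfavourable distributions change with $n$ and do not satisfy (1.1). Lederer, Sabourin and Taheri [13] proved an oracle inequality under regular variation alone, with a loss of a constant and an iterated logarithm. These results do not decide whether there is any loss at a fixed $F$ satisfying (1.1).

Let $\mathcal F$ be the class of all $F$ satisfying (1.1) with a nonincreasing $b$. After some lemmas (Section 2), we show that on $\mathcal F$ suitable data-driven versions of $\widehat P_{n,2}$ attain $m_F(n/\log n)$ in mean and $m_F(n/\log\log n)$ almost surely, both with constant $1$ (Section 3). For an arbitrary estimator we then construct a single distribution at which it does badly along a subsequence of sample sizes (Section 4). It follows that neither sample size can be increased in order, that the constant $1$ cannot be lowered, and that no estimator attains both bounds (Section 5). Finally, we find the exact loss relative to $m_F(n)$ under a nonincreasing bound on $-tb'(t)/b(t)$ (Section 6).

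The selection rule is Lepski's method [14], applied to tail indices in [2, 5, 9, 13]. The lower bound uses tail perturbations as in [10], many alternative thresholds as in [2, 5], and the idea of the constrained risk inequality of Brown and Low [3]. The passage to one fixed distribution is a gliding hump argument. For fixed-parameter lower bounds in curve estimation, see [4].

## §2. Notation and Lemmas

An estimator is any sequence $T=(T_n)$ of measurable functions $T_n(X_1,\dots,X_n)$. The function $Cb$ in (1.1) is determined by $F$ up to asymptotic equivalence. For $F\in\mathcal F$ the same holds for $m_F$, since only large $t$ matter in (1.2). Clearly $m_F$ is nonincreasing and $\gamma^2/N\le m_F(N)\to0$.

**Lemma 2.1.** *Let $F\in\mathcal F$ and $t_N=2Nm_F(N)/\gamma^2$. Then*
$$C^2b^2(t_N)\le m_F(N),\qquad t_N=o(N),\qquad \log t_N\sim\log N. \tag{2.1}$$
*If $1\le L_N\le\log N$ for large $N$, then*
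$$\limsup_{N\to\infty}\frac{m_F(N/L_N)}{m_F(N)}\le\limsup_{N\to\infty}\frac{b^2(t_N/L_N)}{b^2(t_N)}. \tag{2.2}$$
*In particular, $m_F$ is slowly varying.*

**Proof.** The infimum in (1.2) may be restricted to $t\le t_N$, which gives the first relation. The second holds because $m_F(N)\to0$. The first relation gives $b^2(t_N)/t_N=O(1/N)$. Hence $t_N\to\infty$, and the third follows from $\log b(t)=o(\log t)$.

For fixed $K>1$, the choice $t=t_N/(KL_N)$ gives
$$m_F(N/L_N)\le \frac2Km_F(N)+(1+o(1))C^2b^2(t_N/L_N).$$
Divide by $m_F(N)$, use (2.1), and let $K\to\infty$. ∎

Put $V(s)=U(e^s)$. We may assume $X_i=V(e_i)$, where $e_1,e_2,\dots$ are independent standard exponential variables with order statistics $e_{i,n}$. Write $D(k)=e_{n-k+1,n}-\log(n/k)$ and
$$\Omega_n(L)=\big\{|D(k)|\le6(L/k)^{1/2}\ \text{ for all } 100L\le k\le n/2\big\}.$$

**Lemma 2.2.** *For $0<x\le1$,*
$$P(|D(k)|>x)\le2e^{-kx^2/3}. \tag{2.3}$$
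*Moreover, $P(\Omega_n(\log n)^c)\le n^{-11}$, and almost surely $\Omega_n(\log\log n)$ occurs for all large $n$.*

**Proof.** The variable $U_{k,n}=\exp(-e_{n-k+1,n})$ is the $k$th smallest of $n$ uniform variables. Apply Chernoff's bound to the number of these variables below $ke^{\mp x}/n$. This bounds the two tails of $D(k)$ by $\exp\{-k(e^{-x}-1+x)\}$ and $\exp\{-k(e^x-1-x)\}$, and (2.3) follows. A union bound gives the second assertion.

By Theorem 2 of Csörgő and Révész [6], with $L=\log\log n$,
$$\limsup_{n\to\infty}\ \max_{25L\le k\le n/2}\frac{|nU_{k,n}-k|}{(kL)^{1/2}}\le4\quad\text{a.s.}$$
Thus eventually $|nU_{k,n}/k-1|\le4.1(L/k)^{1/2}\le0.41$ for $100L\le k\le n/2$. It remains to use $|\log(1+v)|\le1.3|v|$ for $|v|\le0.41$. ∎

Call $\varepsilon:[0,\infty)\to(0,1]$ *admissible* if it is nonincreasing, tends to $0$, and $\varphi(s)=\int_0^s\varepsilon(v)\,dv\to\infty$. Let $\mathcal F(\varepsilon)$ consist of the $F\in\mathcal F$ for which $b$ can be chosen with
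$$1\le b(e^s)/b(e^{s'})\le e^{\varphi(s')-\varphi(s)},\qquad 0\le s\le s'. \tag{2.4}$$
For smooth $b$ this amounts to $0\le-tb'(t)/b(t)\le\varepsilon(\log t)$. Only large $t$ matter, since $b$ may be made constant on an initial interval. Interpolating $\log b(e^s)$ linearly between integers shows that $\mathcal F$ is the union of the classes $\mathcal F(\varepsilon)$.

We now define the distributions used in the lower bounds. Put $\psi_u(s)=\min\{1,e^{\varphi(u)-\varphi(s)}\}$. Take a nonempty finite or countable list of pairs $(\delta_j,u_j)$ with $\delta_j>0$, $u_j\ge0$ and total mass $\sum\delta_j\le1$. Set
$$\gamma=2-\sum_j\delta_j,\qquad \eta=\sum_j\delta_j\psi_{u_j},\qquad g=\gamma+\eta,\qquad G(s)=\int_0^sg(v)\,dv .$$
Let $F$ be the distribution on $[1,\infty)$ with $V=e^G$, and let $\mathcal S(\varepsilon)$ be the set of these $F$. The function $g$ takes values in $[1,2]$ and has Lipschitz constant at most $1$. Adding a pair $(\delta,u)$ lowers $\gamma$ by $\delta$, lowers $g$ by at most $\delta$, and leaves $g$ unchanged on $[0,u]$.

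**Lemma 2.3.** (1) *Every $F\in\mathcal S(\varepsilon)$ belongs to $\mathcal F(\varepsilon)$, with $C=1$ and $b(t)=\eta(\log t)$. We always compute $m_F$ from this $b$.*

(2) *Let $F'\in\mathcal S(\varepsilon)$ arise from $F\in\mathcal S(\varepsilon)$ by adding pairs of total mass $\Delta$, all with $u_j\ge u$. Then*
$$m_{F'}(N)^{1/2}\le m_F(N)^{1/2}+\Delta ,$$
*and the probabilities under $F$ and $F'$ of any event determined by $X_1,\dots,X_n$ differ by at most $ne^{-u}$.*

(3) *Let two members of $\mathcal S(\varepsilon)$ arise from $F\in\mathcal S(\varepsilon)$ by adding the single pairs $(\delta,u)$ and $(\delta',u')$ respectively, with $\delta,\delta'\le1/16$. Let $\Lambda_n,\Lambda_n'$ be their likelihood ratios with respect to $F$ for $n$ observations. Then, with $A=648$,*
$$E_F\Lambda_n\Lambda_n'\le\exp\big\{An\,\delta e^{-u/2}\,\delta'e^{-u'/2}\,e^{-|u-u'|/4}\big\}. \tag{2.5}$$

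**Proof.** (1) Each $\psi_u(s)$ satisfies the inequalities (2.4) in place of $b(e^s)$, and hence so does $\eta$. Also $\eta\to0$ by dominated convergence. Therefore $\int_s^{s+x}\eta=(x+o(1))\eta(s)$ for every real $x$, which gives (1.1).

(2) The index $\gamma$ decreases and $\eta$ increases by at most $\Delta$. The first claim is thus the triangle inequality in $\mathbb R^2$. For the second, the two samples $(V(e_i))_{i\le n}$ coincide when $\max_{i\le n}e_i\le u$.

(3) Let $g_1,G_1$ be the functions obtained by adding $(\delta,u)$. At the point $\log X=G(s)=G_1(s')$, the likelihood ratio of one observation is
$$\Lambda=e^{s-s'}g(s)/g_1(s').$$
It equals $1$ for $s\le u$. For $v=s-u>0$ we have $0\le G(s)-G_1(s)\le\delta v$, so $0\le s'-s\le\delta v$ and $|g(s)-g_1(s')|\le\delta v+\delta$. Hence $|\log\Lambda|\le\delta(1+2v)$. Since $1+2v\le16e^{v/8}$,
$$|\Lambda-1|\le\delta(1+2v)e^{(1+2v)/16}\le18\,\delta e^{v/4}.$$
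Under $F$ the variable $s$ is standard exponential. Thus, for $u\le u'$,
$$E_F(\Lambda-1)(\Lambda'-1)\le324\,\delta\delta'\int_{u'}^\infty e^{(s-u)/4+(s-u')/4-s}\,ds=A\,\delta e^{-u/2}\,\delta'e^{-u'/2}e^{-(u'-u)/4}.$$
Finally, $E_F\Lambda_n\Lambda'_n=\{1+E_F(\Lambda-1)(\Lambda'-1)\}^n$. ∎

## §3. Strong Convergence and Mean Squared Error of $\widehat P_{n,2}$ with a Data-Driven $k_1$

Let $L$ be $\log n$ or $\log\log n$. Put
$$I_n=\{j\in\mathbb N:100L\le2^j\le\sqrt n/2\},\qquad J=\max I_n,\qquad \tau_j=(L/2^j)^{1/2}.$$
Let $P_j$ be $\widehat P_{n,2}$ with $k_1=2^j$ and $k_2=2^{j+1}$, computed from the observations $\max(X_i,1)$. Define
$$\hat\jmath=\max\big\{j\in I_n:\ |P_i-P_j|\le40P_J\tau_i\ \text{ for all } i\in I_n,\ i\le j\big\}.$$
Denote $\min(P_{\hat\jmath},n)$ by $T_n^{(1)}$ when $L=\log n$, and by $T_n^{(2)}$ when $L=\log\log n$. For the finitely many $n$ for which this is undefined, take the value $0$.

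**Theorem 3.1.** *For every $F\in\mathcal F$,*
$$\limsup_{n\to\infty}\frac{E_F(T^{(1)}_n-\gamma)^2}{m_F(n/\log n)}\le1,\qquad \limsup_{n\to\infty}\frac{(T^{(2)}_n-\gamma)^2}{m_F(n/\log\log n)}\le1\quad a.s.$$

**Proof.** We work on $\Omega_n(L)$ with $n$ large. All $o(\cdot)$ terms are uniform on this event and in $j\in I_n$.

Put $\beta_j=Cb(n/2^{j+1})$ and $B_j=|\beta_j|$. Then $B_j$ is nondecreasing in $j$, $B_j=o(1)$, and $B_{j+1}/B_j=1+o(1)$. By (1.1) and the uniform convergence theorem for de Haan's class $\Pi$ [1, Theorem 3.1.16],
$$\log V(s+x)-\log V(s)=\gamma x+Cb(e^s)(x+o(1)),\qquad s\to\infty,$$
uniformly in $0\le x\le2$. Apply this with $s=\log(n/2^{j+1})+D(2^{j+1})$ and $x=\log2+D(2^j)-D(2^{j+1})$. We obtain
$$P_j=(\gamma+\beta_j)\frac{x}{\log2}+o(B_j),\qquad \Big|\frac{x}{\log 2}-1\Big|\le15\tau_j .$$
Therefore
$$|P_j-\gamma-\beta_j|\le16\gamma\tau_j+o(B_j). \tag{3.1}$$
In particular, $P_J=\gamma+o(1)$.

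Let $j^*$ be the largest $j\in I_n$ with $B_j\le\gamma\tau_j$. It exists because $\tau_j>200^{-1/2}$ at $j=\min I_n$. Fix an integer $l\ge1$. Since $B_{J-l}=n^{o(1)}$, $\tau_{J-l}=n^{-1/4+o(1)}$, and $B_j/\tau_j$ increases with $j$, we have $j^*+l\le J$. Writing $B=B_{j^*}$, we get
$$B\le\gamma\tau_{j^*}<\sqrt2\,B_{j^*+1}\le2B. \tag{3.2}$$
If $t\le n/2^{j^*}$, then $C^2b^2(t)\ge(1-o(1))B^2$. If $t>n/2^{j^*}$, then $\gamma^2tL/n\ge\gamma^2\tau_{j^*}^2\ge B^2$. Hence
$$B^2\le(1+o(1))\,m_F(n/L). \tag{3.3}$$

Now take $j=j^*+l$. For $i\in I_n$ with $i\le j$, (3.1) gives
$$|P_i-P_j|\le(B_j-B_i)+o(B)+32\gamma\tau_i .$$
The first two terms sum to at most $(1+o(1))B$ if $i\le j^*$, and to $o(B)$ if $j^*<i\le j$. By (3.2), their sum is at most $2\gamma\tau_i$ in both cases. So $|P_i-P_j|\le34\gamma\tau_i\le40P_J\tau_i$, and $\hat\jmath\ge j$. Consequently,
$$|P_{\hat\jmath}-\gamma|\le40P_J\tau_j+|P_j-\gamma|\le57\gamma\tau_j+(1+o(1))B\le\big(1+114\cdot2^{-l/2}+o(1)\big)B .$$
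As $l$ is arbitrary, (3.3) shows that $(P_{\hat\jmath}-\gamma)^2\le(1+o(1))m_F(n/L)$ uniformly on $\Omega_n(L)$.

For $n\ge\gamma$, truncation at $n$ does not increase the error. The almost sure assertion now follows from Lemma 2.2. By the same lemma, the complement of $\Omega_n(\log n)$ contributes at most $n^{-9}$ to the mean squared error. This is negligible, because $m_F(n/\log n)\ge\gamma^2/n$. ∎

## §4. A Lower Bound for Arbitrary Estimators

**Theorem 4.1.** *Let $\varepsilon$ be admissible, $T$ an estimator, $N_n\to\infty$, and $\mathcal N$ an infinite set of positive integers. Put $x_n=\varepsilon(\log n)\log n$. For a sequence $y_n$, consider the condition*
$$N_n\le n,\qquad q_n:=y_nN_n/n\to\infty,\qquad q_n^{\,2\varepsilon(\log n)}\to R\in[1,\infty]. \tag{4.1}$$
*Suppose that one of the following holds as $n\to\infty$ in $\mathcal N$.*

(a) *$E_F(T_n-\gamma)^2=O(m_F(n/\log n))$ for every $F\in\mathcal S(\varepsilon)$, and (4.1) holds with $y_n=x_n$.*

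(b) *$(T_n-\gamma)^2=O_P(m_F(n/\log n))$ for every $F\in\mathcal S(\varepsilon)$, and (4.1) holds with $y_n=\log x_n$.*

(c) *$T_n\to\gamma$ in probability for every $F\in\mathcal S(\varepsilon)$, and $R=1$.*

*Then there are $F\in\mathcal S(\varepsilon)$ and $n_j\to\infty$ in $\mathcal N$ such that*
$$P_F\big\{(T_{n_j}-\gamma)^2\ge r\,m_F(N_{n_j})\big\}\to1\qquad\text{for every } r<R. \tag{4.2}$$

**Proof.** We first prove a statement about one added pair, and then iterate it.

*Claim.* Let $F_0\in\mathcal S(\varepsilon)$ be given by a finite list of total mass less than $1$, with index $\gamma_0$ and function $\eta_0$. Let $0<r<R$ and $p>0$. Then there are $n\in\mathcal N$ and a pair $(\delta,u)$, with $n\ge1/p$, $u\ge1/p$ and $\delta\le p$, whose addition gives $F_1\in\mathcal S(\varepsilon)$ satisfying
$$P_{F_1}(|T_n-\gamma_0|>p\delta)\le p,\qquad r\,m_{F_1}(N_n)\le\delta^2. \tag{4.3}$$

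*Proof of the claim in case* (c). Fix a sufficiently small $\delta\le p$. Since $r<1$, we can choose $n\ge1/p$ with
$$P_{F_0}(|T_n-\gamma_0|>p\delta)\le p/2,\qquad r\big(m_{F_0}(N_n)^{1/2}+\delta\big)^2\le\delta^2 .$$
Then choose $u\ge1/p$ with $ne^{-u}\le p/2$, and apply Lemma 2.3(2).

*Proof of the claim in cases* (a) *and* (b). Limits are taken in $\mathcal N$, and $n$ is large. By (4.1), $x_n\to\infty$. Also $x_n=o(\log n)$.

Put $\mu=m_{F_0}(n/\log n)$. As the list is finite, $\eta_0=O(e^{-\varphi})$. Moreover $2\varphi(\frac12\log n)\ge x_n$. Taking $t=\sqrt n$ in (1.2), we get
$$n^{-1}\le\mu\le4n^{-1/2}\log n+O(e^{-x_n})\le e^{-x_n/2}. \tag{4.4}$$
Define
$$M=\lfloor x_n/16\rfloor,\qquad z=\frac{y_n}{12A},\qquad \delta_i=\mu^{1/4}e^{i},\qquad u_i=\log\frac{n\delta_i^2}{z},\qquad i=1,\dots,M .$$
By (4.4) and $z\le\log n$,
$$\mu^{1/4}\le\delta_i\le\mu^{1/8}\to0,\qquad e^{u_i}\ge\frac{n\mu^{1/2}}{\log n}\to\infty. \tag{4.5}$$

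Let $Q_i$ be the law of the sample when the single pair $(\delta_i,u_i)$ is added to $F_0$. Let $\bar\Lambda$ be the likelihood ratio of $M^{-1}\sum_iQ_i$ with respect to the law under $F_0$. We have $n\delta_i^2e^{-u_i}=z$ and $u_i-u_k=2(i-k)$. By convexity, $e^{av}\le1+ae^v$ for $0\le a\le1$. So (2.5) yields
$$E_{F_0}\bar\Lambda^2\le\frac1{M^2}\sum_{i,k}\exp\big\{Az\,e^{-|i-k|/2}\big\}\le1+\frac{5e^{y_n/12}}M .$$

Let $W=\{|T_n-\gamma_0|>\mu^{1/3}\}$. In case (a), $P_{F_0}(W)=O(\mu^{1/3})=O(e^{-x_n/6})$ and $E_{F_0}\bar\Lambda^2=O(e^{x_n/12})$. In case (b), $P_{F_0}(W)\to0$ and $E_{F_0}\bar\Lambda^2=O(1)$. In both cases the Cauchy–Schwarz inequality gives
$$\frac1M\sum_iQ_i(W)\le\big\{P_{F_0}(W)\,E_{F_0}\bar\Lambda^2\big\}^{1/2}\to0 .$$
Take for $(\delta,u)$ a pair $(\delta_i,u_i)$ minimizing $Q_i(W)$. Since $\mu^{1/3}=o(\delta)$, the first part of (4.3) holds for large $n$. So do the bounds $\delta\le p$ and $u\ge1/p$, by (4.5).

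For the second part, fix $\nu\in(0,1)$ with $r<R^{1-\nu}$. We bound $m_{F_1}(N_n)$ by taking $t=e^{u+w}$ in (1.2), where $w=(1-\nu)\log q_n$. The variance term is at most
$$\frac{4t}{N_n}=48A\,\delta^2q_n^{-\nu}=o(\delta^2).$$
In particular $t\le n$, so that $\varepsilon\ge\varepsilon(\log n)$ on $[u,u+w]$. Hence
$$\psi_u^2(u+w)\le e^{-2w\varepsilon(\log n)}\to R^{-(1-\nu)} .$$
By (4.5), $t\ge2n\mu/(\gamma_0^2\log n)$. The right side is the number $t_N$ of Lemma 2.1 for $F_0$ and $N=n/\log n$. So $\eta_0^2(u+w)\le\mu=o(\delta^2)$.

The function $\eta$ of $F_1$ is $\eta_0+\delta\psi_u$. The last three estimates therefore give
$$\limsup\frac{m_{F_1}(N_n)}{\delta^2}\le R^{-(1-\nu)}<\frac1r .$$
This proves the claim.

*Iteration.* Choose $0<r_j<R$ with $r_j\to R$. Let $F^{(0)}$ be given by the single pair $(1/2,0)$. For $k\ge1$, apply the claim to $F^{(k-1)}$ with $r=r_k$ and $p=p_k$. Denote the result by $n_k$, $(\delta_k,u_k)$ and $F^{(k)}$, and put $m_k=m_{F^{(k)}}(N_{n_k})$. Here $p_k\le2^{-k-2}$ is chosen so small that
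$$p_k\le2^{-k}m_j^{1/2},\qquad n_je^{-1/p_k}\le2^{-j}\qquad\text{for } 1\le j<k .$$

The complete list has total mass at most $3/4$, so it defines some $F\in\mathcal S(\varepsilon)$. Its index satisfies $\gamma\le\gamma^{(j-1)}-\delta_j$, where $\gamma^{(j-1)}$ is the index of $F^{(j-1)}$. By Lemma 2.3(2) and (4.3),
$$m_F(N_{n_j})\le(1+2^{-j})^2m_j\le(1+2^{-j})^2\delta_j^2/r_j,$$
$$P_F\big\{T_{n_j}-\gamma\ge(1-p_j)\delta_j\big\}\ge1-p_j-2^{-j}.$$
Together these imply (4.2). ∎

## §5. The Attainable Sample Sizes

Given $N_n\to\infty$, define
$$R_1(T,F)=\limsup_{n\to\infty}\frac{E_F(T_n-\gamma)^2}{m_F(N_n)},\qquad R_2(T,F)=\operatorname{ess\,sup}\ \limsup_{n\to\infty}\frac{(T_n-\gamma)^2}{m_F(N_n)} .$$
If either quantity is finite, then $(T_n-\gamma)^2=O_P(m_F(N_n))$, and $T$ is consistent at $F$. If (4.2) holds, then both are at least $R$.

**Theorem 5.1.** *Let $N_n\to\infty$.*

(1) *An estimator with $E_F(T_n-\gamma)^2=O(m_F(N_n))$ for every $F\in\mathcal F$ exists if and only if $N_n=O(n/\log n)$. In that case $\min_T\sup_{F\in\mathcal F}R_1(T,F)=1$.*

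(2) *An estimator with $(T_n-\gamma)^2=O_P(m_F(N_n))$ for every $F\in\mathcal F$ exists if and only if $N_n=O(n/\log\log n)$. In that case $\min_T\sup_{F\in\mathcal F}R_2(T,F)=1$.*

(3) *No estimator satisfies both $E_F(T_n-\gamma)^2=O(m_F(n/\log n))$ and $(T_n-\gamma)^2=O_P(m_F(n/\log\log n))$ for every $F\in\mathcal F$.*

**Proof.** Under the conditions on $N_n$ in (1) and (2), we have $R_i(T^{(i)},F)\le1$ for $i=1,2$ respectively. This follows from Theorem 3.1, since $m_F$ is nonincreasing and slowly varying. By Theorem 4.1(c), no estimator has $\sup_FR_i<1$.

For necessity, replace $N_n$ by $\min(N_n,n)$, which can only increase $m_F(N_n)$. Put $\omega_n=N_n\log n/n$ in (1), and $\omega_n=N_n\log\log n/n$ in (2). If the condition on $N_n$ fails, then $e\le\omega_n\to\infty$ along some infinite set $\mathcal N$. The function
$$\varepsilon(s)=\max\Big\{(1+s)^{-1/2},\ \sup_{n\in\mathcal N,\ \log n\ge s}(\log\omega_n)^{-1/2}\Big\}$$
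is admissible.

In (1), take $y_n=x_n$; then $q_n\ge\omega_n(\log\omega_n)^{-1/2}$. In (2), take $y_n=\log x_n$; then eventually $y_n\ge\frac13\log\log n$ and $q_n\ge\omega_n/3$. In both cases $q_n\ge\omega_n^{1/2}$ for large $n\in\mathcal N$, and
$$2\varepsilon(\log n)\log q_n\ge(\log\omega_n)^{1/2}\to\infty .$$
So (4.1) holds with $R=\infty$.

For large $n\in\mathcal N$ we also have $m_F(N_n)\le m_F(n/\log n)$. An estimator having the property in (1) or (2) on all of $\mathcal S(\varepsilon)$ therefore satisfies (a) or (b) of Theorem 4.1. Then (4.2) contradicts that property.

For (3), take $N_n=n/\log\log n$ and choose $\varepsilon$ as in the proof of (1). The first property gives (a), and (4.2) contradicts the second. ∎

The next statement involves only actual mean squared errors, and does not rely on the formulas of [15].

**Corollary 5.1.** *For every estimator $T$ there is $F\in\mathcal F$, supported on $[1,\infty)$, such that*
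$$\limsup_{n\to\infty}\frac{E_F(T_n-\gamma)^2}{\min_kE_F(\widehat H_n-\gamma)^2}=\infty .$$
*The same holds with $\widehat P_{n,2}$ ($k_1=k$, $k_2=2k$) in place of $\widehat H_n$.*

**Proof.** The proof of Theorem 5.1(1), with $N_n=n$, gives $F\in\mathcal S(\varepsilon)$ with $R_1(T,F)=\infty$. It suffices to show that both denominators are $O(m_F(n))$.

Let $Z$ be either estimator with $k=\lceil n/t_n\rceil$. Then $k\to\infty$, $n/k\sim t_n$ and $1/k=O(m_F(n))$. Let $S$ be the same statistic computed from the variables $\exp(e_i)$, and let $e_*$ be the smallest exponential order statistic involved. Since $\eta$ is nonincreasing,
$$\gamma S\le Z\le(\gamma+\eta(e_*))S .$$
By Rényi's representation, $S$ is independent of $e_*$ and $E(S-1)^2=O(1/k)$. Further, $e_*\ge e_{n-2k+1,n}$ and $\eta\le1$. So (2.3) and (2.1) give
$$E\eta^2(e_*)\le b^2\Big(\frac{n}{2ek}\Big)+2e^{-2k/3}=O(m_F(n)).$$
Hence $E(Z-\gamma)^2=O(m_F(n))$. ∎

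The restriction to monotone $b$ cannot simply be dropped. Without it, no reduction of the sample size is enough.

**Proposition 5.1.** *Let $N_n\to\infty$, however slowly, and let $T$ be consistent at every member of $\mathcal F$. Then some $F$ satisfies (1.1) with a continuous, non-monotone $b$, and has $(T_n-\gamma)^2/m_F(N_n)\to\infty$ in probability along a subsequence.*

**Proof.** We take $\log V(s)=\int_0^s(1+\eta)$ and build a continuous positive $\eta$ on successive intervals. Put $h_j=2^{-j}$, $v_1=1$, and $\eta=1/4$ on $[0,1]$.

Suppose $\eta$ is defined on $[0,v_j]$, with $v_j\ge j$ and $\eta(v_j)\le h_j^2$. Let $\log\eta$ rise with slope $1/j$ until $\eta=2h_j$, say at $v'$. Provisionally put $\eta(s)=h_j(1+v'/s)$ for $s\ge v'$. The provisional distribution lies in $\mathcal F$ and has index $1+h_j$. Choose $n_j\ge j$ such that $e^{v_j}/N_{n_j}\le h_j^4$ and, under this distribution,
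$$P(T_{n_j}>1+h_j/2)\ge1-h_j .$$
Keep the provisional definition up to a point $v''>v'$ with $n_je^{-v''}\le h_j$. Then let $\log\eta$ fall with slope $-1/j$ up to a point $v_{j+1}\ge v''+1$ at which $\eta\le h_{j+1}^2$.

On $[v_j,v_{j+1}]$ we have $\eta\le2h_j$, and $\log\eta$ has Lipschitz constant at most $1/j$. So the final $F$ satisfies (1.1) with $\gamma=C=1$ and $b(t)=\eta(\log t)$. The choice $t=e^{v_j}$ gives $m_F(N_{n_j})\le2h_j^4$. The coupling used in Lemma 2.3(2) gives $P_F(T_{n_j}-1>h_j/2)\ge1-2h_j$. ∎

## §6. Comparison with the Optimal Choice of $k$

We now take $N_n=n$. Thus $R_1$ and $R_2$ compare an estimator directly with the minimum found in [15]. For admissible $\varepsilon$, put
$$\theta_1=\limsup_{s\to\infty}\varepsilon(s)\log s,\qquad \theta_2=\limsup_{s\to\infty}\varepsilon(s)\log\log s .$$

**Theorem 6.1.** *For every admissible $\varepsilon$ and $i=1,2$,*
$$\inf_T\ \sup_{F\in\mathcal F(\varepsilon)}R_i(T,F)=e^{2\theta_i}\in[1,\infty].$$
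*The infimum is attained by $T^{(i)}$, which does not depend on $\varepsilon$.*

**Proof.** Let $L=\log n$ if $i=1$, and $L=\log\log n$ if $i=2$.

For $F\in\mathcal F(\varepsilon)$, put $s_n=\log(t_n/L)$. By (2.1), $s_n\sim\log n$. Hence $\log L\sim\log s_n$ if $i=1$, and $\log L\sim\log\log s_n$ if $i=2$. By (2.2) and (2.4),
$$\limsup_{n\to\infty}\frac{m_F(n/L)}{m_F(n)}\le\limsup_{n\to\infty}e^{2\varepsilon(s_n)\log L}\le e^{2\theta_i}.$$
Theorem 3.1 now gives $R_i(T^{(i)},F)\le e^{2\theta_i}$.

For the lower bound we may assume that $R_i(T,F)<\infty$ for every $F\in\mathcal F(\varepsilon)$. If $\theta_i=0$, apply Theorem 4.1(c).

Suppose $\theta_i>0$. Take a sequence $s\to\infty$ realizing the upper limit that defines $\theta_i$, and let $\mathcal N$ consist of the corresponding integers $\lfloor e^s\rfloor$. As $\varepsilon$ is nonincreasing, $\varepsilon(\log n)\log L\to\theta_i$ in $\mathcal N$. In particular, $\varepsilon(\log n)$ is eventually at least a positive multiple of $1/\log\log n$, so $\log x_n\sim\log\log n$.

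Take $y_n=x_n$ if $i=1$, and $y_n=\log x_n$ if $i=2$. Then $\log q_n=\log y_n\sim\log L$, and (4.1) holds with $R=e^{2\theta_i}$. Since $m_F(n)\le m_F(n/\log n)$, case (a) or case (b) of Theorem 4.1 applies, and gives the lower bound. ∎

Let $\theta>0$. The theorem gives the following values.

| Bound on $-tb'(t)/b(t)$ for large $t$ | Best ratio in mean | Best ratio almost surely |
|---|---|---|
| $\varepsilon(\log t)=o(1/\log\log t)$ | $1$ | $1$ |
| $\theta/\log\log t$ | $e^{2\theta}$ | $1$ |
| $\theta/\log\log\log t$ | $\infty$ | $e^{2\theta}$ |

The first row covers $b(t)=(\log t)^{-a}$ with $a>0$, and $b(t)=\exp\{-(\log t)^c\}$ with $0<c<1$. In general, one estimator attains the minimal mean squared error of [15] throughout $\mathcal F(\varepsilon)$ exactly when $\theta_1=0$, and none improves on it by a fixed factor throughout that class.
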